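# The Euclidean 2-path network design problem: an $O(\sqrt{\log n})$-approximation and nearly matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in a Euclidean space and a set of demand pairs, the *Euclidean 2-path network design problem* asks for a set of edges of least total length in which every demand pair is joined by a path with at most two edges. We determine the exponent of its approximability when the dimension is part of the input. A randomized rounding of the path model of Dahl and Johannessen achieves the ratio $O(\sqrt{\log n})$, and the ratio $O(\log\log n)$ in any fixed dimension. The best ratio known before was $O(\log n)$. Conversely, for every $\epsilon>0$ the ratio $(\log n)^{1/2-\epsilon}$ cannot be achieved in polynomial time unless NP has randomized quasi-polynomial time algorithms. The worst-case integrality gap of the path model on Euclidean instances obeys the same two bounds, without any complexity assumption.

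**Keywords:** network design, hop constraints, approximation algorithms, hardness of approximation, integrality gap.

## 1 Introduction

A limit on the number of links in a route is a basic way of controlling delay in a communication network. Let $G=(V,E)$ be a complete graph on $n$ nodes with edge costs $c(u,v)\ge0$, and let $D$ be a set of node pairs, called *demands*. Some nodes may belong to no demand. A set $F\subseteq E$ is a *2-path network* if each demand is joined in $(V,F)$ by a path with one or two edges. The problem (2ND) of finding a 2-path network of minimum cost was introduced by Dahl & Johannessen (2000). They showed that it is NP-hard, gave two integer programming models with equivalent linear relaxations, and found these relaxations to be very tight on random instances. They also expected good approximation algorithms to be difficult to find.

For arbitrary costs the order of the best ratio is $\log n$. The upper bound follows from methods developed for 2-spanners (Kortsarz & Peleg 1994, Kortsarz 2001, Dinitz & Krauthgamer 2011); see also Dinitz, Koranteng & Nazari (2025). The lower bound comes from set cover and holds already when the demands form a star, which is the setting of Dahl (1998).

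The cost of a link is, however, often its length. The set cover reduction then breaks down, because nearby middle nodes can be merged into one. Indeed, with metric costs and a star of demands, (2ND) is a metric facility location problem. Such problems have constant-factor approximations (Shmoys, Tardos & Aardal 1997); for the Euclidean case see Lee & Shin (2025). Work on exact hop bounds with metric costs has concentrated on a single root (Althaus et al. 2005, Böhm et al. 2022). General results for arbitrary demand pairs relax the hop bound (Haeupler, Hershkowitz & Zuzic 2021, Chekuri & Jain 2024, Gholami & Hajiaghayi 2026). For Euclidean costs and arbitrary demands we know of no earlier ratio better than $O(\log n)$, and of no earlier result excluding a constant ratio.

We show that the answer is $\sqrt{\log n}$, up to an arbitrarily small loss in the exponent. Let OPT denote the optimal value, and let LP denote the value of the linear relaxation of the path model (section 2). A metric is *$\beta$-decomposable*, where $\beta\ge1$, if for every $\Delta>0$ one can sample in polynomial time a partition of $V$ into sets of diameter at most $\Delta$ that separates each pair $u,v$ with probability at most $\beta c(u,v)/\Delta$.

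**Theorem 1.1** *If $c$ is a $\beta$-decomposable metric, a randomized polynomial time algorithm finds a 2-path network of expected cost $O(\beta+\log\log n)\cdot\mathrm{LP}$.*

Subsets of Euclidean $\mathbb R^m$ are $O(\sqrt m)$-decomposable (Charikar et al. 1998), and the dimension can be reduced to $O(\log n)$ with constant distortion (Johnson & Lindenstrauss 1984). Shortest path metrics of planar graphs are $O(1)$-decomposable (Klein, Plotkin & Rao 1993), and so are metrics of bounded doubling dimension (Gupta, Krauthgamer & Lee 2003). This gives the following.

**Corollary 1.2** *For points in $\mathbb R^m$, (2ND) has a randomized approximation algorithm with ratio $O(\min\{\sqrt m,\sqrt{\log n}\}+\log\log n)$. For planar graph metrics and metrics of bounded doubling dimension the ratio is $O(\log\log n)$.*

Our main result is that the square root is the right exponent.

**Theorem 1.3** *Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial time algorithm, even a randomized one, approximates Euclidean (2ND) within $(\log n)^{1/2-\epsilon}$. This holds for distinct points with integer coordinates in dimension $O(\log n)$.*

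**Theorem 1.4** *For every $\epsilon>0$ there are arbitrarily large Euclidean instances with $\mathrm{OPT}\ge(\log n)^{1/2-\epsilon}\cdot\mathrm{LP}$.*

In particular, under the assumption of Theorem 1.3, the constant ratio available for a star of demands does not extend to general demands.

The algorithm uses random hierarchical partitions in the style of Bartal (1996), and the dyadic choice of midpoints familiar from shortcutting a path (Alon & Schieber 1987). A direct tree embedding would lose a factor of order $\log n$. We avoid this by taking the median of three hierarchies, which works because a route has only two edges.

The lower bound has to prevent the merging of middle nodes. For this we borrow the principle of fingerprinting codes: a point computed from random samples around a hidden center, and lying near that center, must be unusually correlated with the samples (Tardos 2008, Dwork et al. 2015). Bun et al. (2023) used this principle to limit the ability of two parties with independent samples to agree on an answer. We need it for sample spaces of very small size, and at several distance scales at once.

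Section 2 recalls the path model. Section 3 proves Theorem 1.1, and section 4 proves Theorems 1.3 and 1.4. The proof of one geometric lemma is placed in the appendix. We write $[k]=\{1,\dots,k\}$ and $|\cdot|$ for the Euclidean norm.

## 2 The path model

Let $\mathcal P_d$ be the set of paths with at most two edges joining the two nodes of a demand $d$. The linear relaxation of the path model is

$$
\begin{aligned}
\min\ &\textstyle\sum_{e\in E}c_ex_e\\
\text{(i)}\ \ &\textstyle\sum_{P\in\mathcal P_d}z_P=1&&\text{for all }d\in D;\\
\text{(ii)}\ \ &0\le z_P\le x_e\le1&&\text{for all }e\in P,\ P\in\mathcal P_d,\ d\in D.
\end{aligned}\tag{1}
$$

Dahl & Johannessen (2000) showed that the relaxation of their 2-star model has the same value, so our results apply to both models.

For $F\subseteq E$ let $L(v)$ consist of $v$ and its neighbors in $(V,F)$. A demand $[u,v]$ is served exactly when $L(u)\cap L(v)\ne\emptyset$. Similarly, if we put $x_{uu}=1$, every solution of (1) satisfies

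$$\sum_{w\in V}\min\{x_{uw},x_{vw}\}\ge1\qquad\text{for all }[u,v]\in D.\tag{2}$$

**Lemma 2.1** *Let $c$ be a metric and let $x$ be optimal in (1). Every component of the support of $x$ has diameter at most $n^3\,\mathrm{LP}$.*

**Proof.** The paths of a demand $[u,v]$ are edge-disjoint and each costs at least $c(u,v)$. Hence $c(u,v)\le\mathrm{LP}$. Suppose that $x_e>0$ and $c_e>n^2\mathrm{LP}$. Each demand sends at most $x_e$ through $e$. Move this flow to the direct edge of the demand and set $x_e=0$. This adds less than $n^2x_e\mathrm{LP}$ and saves $x_ec_e$, a contradiction. $\square$

## 3 An approximation algorithm

We solve (1) and treat the components of the support separately, keeping $n$ and LP at their original values. Put $\Delta_0=0$ and $\Delta_i=2^{i-1}\mathrm{LP}/n^2$ for $i\ge1$. By Lemma 2.1 we may assume that $V$ has diameter at most $\Delta_I$, where $I=O(\log n)$.

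A *hierarchy* is a sequence of nested partitions of $V$ with levels $0,\dots,I$. Level $0$ consists of singletons, level $I$ is $\{V\}$, and the sets of level $i$ have diameter at most $\Delta_i$. The sets are called *clusters*. They form a tree, in which clusters of different levels are regarded as different. Write $\Delta(S)=\Delta_i$ for a cluster $S$ of level $i$. Let $t(u,w)$ be $\Delta(S)$ for the lowest cluster $S$ containing $u$ and $w$.

### 3.1 Rounding in one hierarchy

**Lemma 3.1** *Let a hierarchy and functions $y_u:V\to\mathbb R_+$ $(u\in V)$ be given. Let $D'$ be a set of demands $[u,v]$ with $\sum_w\min\{y_u(w),y_v(w)\}\ge1$. One can find in polynomial time a 2-path network for $D'$ of cost at most*

$$O(\log(I+2))\sum_{u,w}y_u(w)c(u,w)+O(1)\sum_{u,w}y_u(w)t(u,w).$$

**Proof.** Fix a representative $h(S)\in S$ for every cluster $S$. For a demand $[u,v]\in D'$ choose a probability measure $z\le\min\{y_u,y_v\}$. The clusters with $z(S)>1/2$ form a path starting at the root. Let $S^-$ be the lowest of them, and let $S^+$ be the lowest one with $z(S^+)\ge3/4$. The path from $S^-$ to $S^+$ is the *segment* of the demand. Choose the cluster $S$ of the segment for which $1+\mathrm{level}(S)$ is divisible by the largest power of 2; it is unique. Join $u$ and $v$ to $h(S)$.

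Fix $u$, and let $\mathcal S$ be the set of clusters chosen for its demands. The edges bought for $u$ cost at most

$$\sum_{S\in\mathcal S}c(u,S)+\sum_{S\in\mathcal S}\Delta(S),\qquad\text{where }c(u,S)=\min_{w\in S}c(u,w).\tag{3}$$

We mark clusters from the bottom up. The *own part* of a cluster is the part not contained in marked clusters strictly below it. A cluster is *heavy* if its own part has $y_u$-mass at least $1/4$. We mark a cluster if it is heavy, or if there are at least two maximal marked clusters strictly below it.

Own parts of marked clusters are disjoint. In the forest of marked clusters the leaves are heavy, and the clusters with at least two children can be mapped injectively to leaves below them. Hence every $g:V\to\mathbb R_+$ satisfies

$$\sum_{M\text{ marked}}\ \min_{w\in M}g(w)\le8\sum_wy_u(w)g(w).\tag{4}$$

If $y_u(S)>1/2$, there is a unique maximal marked cluster $M(S)$ at or below $S$. If $S$ is not marked, then $y_u(S\setminus M(S))<1/4$. Applied to $S^+$, this gives $z(M(S^+))>1/2$. So the segment of every demand at $u$ contains a marked cluster.

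*Claim: For each marked $M$ there are $O(\log(I+2))$ clusters $S\in\mathcal S$ with $M(S)=M$.*

These clusters lie on the path that starts at $M$ and ends just below the next marked ancestor $M'$ of $M$, or at the root if there is none. The segment from which $S$ was chosen contains $M$ or $M'$. So $1+\mathrm{level}(S)$ has the largest power of 2 among the clusters from $M$ to $S$, or among those from $S$ to $M'$. In either case these record powers increase strictly as $S$ moves away from the fixed end. This proves the claim.

Since $c(u,S)\le c(u,M(S))$, the claim and (4) bound the first sum in (3) by $O(\log(I+2))\sum_wy_u(w)c(u,w)$.

For the second sum, consider first the clusters $S\in\mathcal S$ with $u\notin S$ and $M(S)=M$. They have different levels, and $t(u,w)\ge\Delta(S)$ for all $w\in M$. Together they contribute at most $2\min_{w\in M}t(u,w)$, and (4) applies again.

The clusters containing $u$ contribute at most $2\Delta(S^*)$, where $S^*$ is the highest of them. Suppose that $S^*$ has positive level, and let $z$ belong to a demand at $u$ that chose it. The child of $S^*$ containing $u$ is strictly below $S^+$, so its $z$-mass is less than $3/4$. All nodes $w$ outside this child have $t(u,w)\ge\Delta(S^*)$. Thus $\Delta(S^*)\le4\sum_wy_u(w)t(u,w)$. Summing over $u$ completes the proof. $\square$

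### 3.2 The median of three hierarchies

**Proof of Theorem 1.1.** Sample independent partitions with diameter bounds $\Delta_1,\dots,\Delta_{I-1}$. For $1\le i<I$ let level $i$ be the common refinement of those with bounds $\Delta_i,\dots,\Delta_{I-1}$. This gives a hierarchy with

$$\Pr[t(u,w)>\Delta_i]\le2\beta c(u,w)/\Delta_i\qquad(i\ge1).$$

Take three independent hierarchies of this kind, with functions $t_1,t_2,t_3$. Let $\bar t(u,w)$ be the median of the three values. It exceeds $\Delta_i$ only if two of the values do. Therefore

$$\mathbb E\,\bar t(u,w)\le\Delta_1+\sum_{i\ge1}\Delta_i\min\Big\{1,\frac{12\beta^2c(u,w)^2}{\Delta_i^2}\Big\}=\Delta_1+O(\beta c(u,w)).\tag{5}$$

For $k=1,2,3$ put $y^k_u(w)=3x_{uw}$ if $t_k(u,w)\le\bar t(u,w)$, and $y_u^k(w)=0$ otherwise. Each pair $(u,w)$ is retained for at least two values of $k$. So for any $u,v,w$, some $k$ retains both $(u,w)$ and $(v,w)$. By (2), every demand $[u,v]$ has an index $k$ with $\sum_w\min\{y^k_u(w),y^k_v(w)\}\ge1$. Assign the demand to that hierarchy and apply Lemma 3.1 three times. The total cost is

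$$O(\log\log n)\sum_{u,w}x_{uw}c(u,w)+O(1)\sum_{u,w}x_{uw}\bar t(u,w).$$

We sum over all components and use (5) and $n^2\Delta_1=\mathrm{LP}$. The expected cost is $O(\beta+\log\log n)\cdot\mathrm{LP}$. $\square$

## 4 Hardness of approximation

We reduce from 3SAT through label cover. Fix an integer $\ell\ge2$. For a formula of size $\nu$ put

$$b=\lceil\log_2\nu\rceil^2,\qquad B=b^8,\qquad K=B^{2\ell+3},\qquad r=2K^{3/2}.$$

Asymptotic notation refers to $\nu\to\infty$, and constants may depend on $\ell$. The instance will have $\log n=O(K\log K)$ and a gap of order $B^{\ell-1}$, which is almost $\sqrt K$ for large $\ell$.

Here is the idea. Possible middle nodes are scattered at distance about $r$ around a hidden center. A *server* sees the middle nodes of a whole label cover instance, while a *client* sees only those of one constraint. With a budget of $gr$, a client can afford about $f=g/s$ neighbors at distance $sr$. In dimension $K\gg f^2s^2$, such a neighbor can be traced back to $f$ samples with error probability far below $2^{-f}$. Thus dimension about $g^2$ suffices for every scale $s$. We use $\ell$ scales.

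### 4.1 Label cover and slots

A label cover instance is a bipartite graph $(U,A)$ of *variables* and *constraints*. Each variable $x$ has a label set $\Sigma_x$. Each constraint $a=[x,x']$ has a nonempty set $R_a\subseteq\Sigma_x\times\Sigma_{x'}$ of *satisfying pairs*.

**Theorem 4.1** (Arora et al. 1998, Raz 1998, Feige 1998) *There is $\gamma>0$ such that, for every $k$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(k)}$ into a label cover instance with a regular graph, label sets of size at most $7^k$, and the following properties.*

*(i) If the formula is satisfiable, some labeling satisfies all constraints.*

*(ii) Otherwise no labeling satisfies more than a fraction $2^{-\gamma k}$ of them.*

*(iii) In both cases there are probability distributions on the sets $R_a$ whose marginals on $\Sigma_x$ depend only on $x$.*

This is the $k$-fold repetition of the clause-variable game for Feige's 3SAT-5. Its graph has degrees $3^k$ and $5^k$. It becomes regular, with the same value, when each variable is replaced by as many copies as its degree. For (iii), give each clause a uniform assignment with an odd number of true literals, independently in the $k$ coordinates.

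We take $k=O(\log b)$ such that $2^{-\gamma k}\le B^{-3\ell}$, and put $N=|U|$. Then $N$ and $|A|$ are $2^{o(b)}$, and $7^k=b^{O(1)}$.

For $j\in[\ell]$, a *slot of depth $j$* is a triple $(x,i,\sigma)$ with $x\in U$, $i\in[b]$ and $\sigma\in[B]^j$. Slots of depth $\ell$ are *leaves*. The *path* of a leaf $(x,i,\sigma)$ consists of the $\ell$ slots $(x,i,\sigma')$ where $\sigma'$ is a nonempty prefix of $\sigma$. For a constraint $a$, let $\Gamma(a)$ be the set of slots of its two variables. Let $\Gamma_j(a)$ be the part of depth $j$. Its size is

$$f_j=2bB^j.$$

Give each label $\alpha\in\Sigma_x$ the $b$ leaves $(x,i,\sigma_i)$, $i\in[b]$. All the strings $\sigma_i$ are chosen uniformly and independently.

**Lemma 4.2** *With probability $1-o(1)$ the following holds for every variable $x$ and every set $T$ of at most $bB^\ell/16$ leaves of $x$. Fewer than $bB^\ell$ labels of $x$ have at least $b/2$ of their leaves in $T$.*

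**Proof.** For fixed $T$, the number of leaves of a label in $T$ is a sum of independent indicators with mean at most $b/16$. It reaches $b/2$ with probability at most $(e/8)^{b/2}\le2^{-b/2}$. So the failure probability is at most $N2^{bB^\ell}(7^k2^{-b/2})^{bB^\ell}=o(1)$. $\square$

### 4.2 Samples around a hidden center

Let $C=[K^3]^K$ and $C^+=\{1-r,\dots,K^3+r\}^K$. For $\mu,h\in\mathbb Z^K$, we say that a tuple $y=(y_1,\dots,y_f)$ of points *correlates with $h$ at $\mu$* if

$$\sum_{i=1}^f\langle y_i-\mu,\,h-\mu\rangle\ge K^3/4.$$

The next lemma says that correlation with a fixed point is extremely rare, while correlation with a point computed from the samples is almost unavoidable. It is essential that $\log Q$ is much smaller than $K$, since this keeps the instance small. The proof is given in the appendix.

**Lemma 4.3** *There is a power of two $Q$, with $\log Q=\Theta(B^{\ell+2})$, for which the following holds. Let $j\in[\ell]$, $f=f_j$ and $s=B^{\ell-j+1}$. A randomized algorithm with running time $2^{O(K\log K)}$ produces for every $\mu\in C$ a list $Y^j_\mu$ of $Q$ points of $C^+$, with repetitions allowed, all within distance $r$ of $\mu$. With probability $1-o(1)$ the lists have the two properties below, where $y$ denotes a tuple of $f$ independent uniform entries of $Y^j_\mu$.*

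*(a) For all $\mu\in C$ and $h\in\mathbb Z^K$ with $|h-\mu|\le sr$, the tuple $y$ correlates with $h$ at $\mu$ with probability at most $\delta_j:=\exp(-b^6B^j)$.*

*(b) Let $\mu$ be uniform in $C$. For every function $h:(C^+)^f\to\mathbb Z^K$, the probability that $|h(y)-\mu|\le sr$ and $y$ does not correlate with $h(y)$ at $\mu$ is at most $1/K$.*

### 4.3 The instance

Index the entries of each list by the field with $Q$ elements. Identify the slots of each depth with distinct field elements.

A *seed* $\omega$ consists of a *center* $\mu=(\mu_1,\dots,\mu_\ell)\in C^\ell$ and polynomials $g_1,\dots,g_\ell$ over the field, where $g_j$ has degree less than $bf_j$. The *sample* of $\omega$ at a slot $\tau$ of depth $j$ is entry number $g_j(\tau)$ of $Y^j_{\mu_j}$. For a uniformly random seed, different depths are independent. Given $\mu$, any $bf_j$ samples of depth $j$ are independent uniform entries of $Y^j_{\mu_j}$.

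The *view* of $\omega$ at a constraint $a$ is the pair $(a,y)$, where $y$ is the restriction of its samples to $\Gamma(a)$. The view records the sample points, but neither their positions in the lists nor the center. By interpolation, every assignment of entries of $Y^j_{\mu_j}$ to the slots in $\Gamma_j(a)$, for all $j$, is the view of some seed with center $\mu$. We call such a view *compatible* with $\mu$.

The $\ell$ samples on the path of a leaf $\lambda$ form a point of $(C^+)^\ell$. We denote it by $\omega(\lambda)$ or $y(\lambda)$.

There are three kinds of nodes. Each node $v$ has a position $\pi(v)=(\pi_1(v),\dots,\pi_\ell(v))\in(C^+)^\ell$.

1. There is one *hub* at each point of $(C^+)^\ell$.
2. For each seed there are $|A|$ *servers*, placed at its center.
3. For each seed and each constraint $a$ there are $N$ *clients*, which carry the corresponding view $(a,y)$. They are placed at $y(\lambda_a)$, where $\lambda_a$ is a fixed leaf in $\Gamma(a)$.

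Let $n_c$ be the number of clients. The number of servers is $n_c/N$. Since $bf_j\log Q=O(b^2B^{2\ell+2})=o(K)$, we have

$$K\le\log_2n=O(K\log K).\tag{6}$$

To separate the nodes we append further coordinates. Choose greedily $n$ binary words of length $m'=O(\log n)$ with pairwise Hamming distances at least $m'/4$. Multiply them by $\lceil2r/\sqrt{m'}\rceil$ and append one to each position. The resulting points are integral and lie in dimension $O(\log n)$. For $u\ne v$ their distance satisfies

$$\max\{r,|\pi(u)-\pi(v)|\}\le c(u,v)\le|\pi(u)-\pi(v)|+3r.\tag{7}$$

A set $X\subseteq\Gamma(a)$ *blocks* $a$ if, for every pair in $R_a$, one of the $2b$ leaves of its two labels has its whole path in $X$. A server with seed $\omega$ and a client with view $(a,y)$ form a *demand* if the set of slots where $y$ agrees with the samples of $\omega$ blocks $a$. There are no other demands. The instance can be written down in time $2^{O(K\log K)}$.

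**Lemma 4.4** *We always have $\mathrm{LP}=O(brn_c)$. If the formula is satisfiable, then $\mathrm{OPT}=O(brn_c)$.*

**Proof.** Take a labeling that satisfies all constraints. Join each server to the hubs $\omega(\lambda)$, for the $Nb$ leaves $\lambda$ of the chosen labels. Join each client to the hubs $y(\lambda)$, for the $2b$ leaves of the two chosen labels of its constraint. Each of these edges costs $O(r)$ by (7), so the total is $O(brn_c)$. By the definition of blocking, the two nodes of every demand have a common neighbor.

For the first statement use the distributions in Theorem 4.1(iii). For an edge from a server or a client to a hub, let $x_e$ be the expected number of times that the above rule selects it, truncated at 1. The cost is again $O(brn_c)$. To route a demand whose client has constraint $a$, draw a pair from $R_a$ and go through the hub of its first leaf on whose path the samples agree. The resulting probabilities $z_P$ satisfy (1). $\square$

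### 4.4 A lower bound on the optimum

**Proposition 4.5** *Suppose that the formula is unsatisfiable and that the conclusions of Lemmas 4.2 and 4.3 hold. If $\nu$ is large, then $\mathrm{OPT}>B^{\ell-1}brn_c$.*

**Proof.** Suppose that $F$ is a 2-path network of cost at most $B^{\ell-1}brn_c$. The *expense* of a node is the cost of its edges in $F$, divided by $r$. The average expense is at most $2bB^{\ell-1}$ for clients, and at most $2NbB^{\ell-1}$ for servers.

For each seed $\omega$ choose a server of least expense, and denote its set $L(\cdot)$ by $L(\omega)$. For each view $(a,y)$ choose a client of least expense among all clients carrying it, and denote its set by $L(a,y)$. Note that $L(a,y)$ depends on the view only. We shall find a demand whose two sets are disjoint.

Given a center $\mu$, put

$$\rho(h)=\max\{1,|\pi(h)-\mu|/r\},\qquad V_j=\{h\in V:B^{\ell-j}\le\rho(h)<B^{\ell-j+1}\}\quad(j\in[\ell]),$$

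and write $\rho(L)=\sum_{h\in L}\rho(h)$. A server with center $\mu$, or a client whose view is compatible with $\mu$, has its position within distance $\sqrt\ell\,r$ of $\mu$. By (7), such a node $v$ satisfies

$$|L(v)|\le\rho(L(v))=O(1+\text{expense of }v).\tag{8}$$

Call a view $(a,y)$ compatible with $\mu$ *good* if

- $\rho(L(a,y))<B^\ell$, and
- for every $j$ and every $h\in L(a,y)\cap V_j$, the depth $j$ part of $y$ correlates with $\pi_j(h)$ at $\mu_j$.

*Claim 1: For a random seed and a random constraint, the view is good with probability $1-o(1)$.*

By (8) and Markov's inequality, the first condition fails with probability $O(b/B)$. When it holds, $L(a,y)$ has fewer than $B^\ell$ elements. Number the nodes $1,\dots,n$ and list $L(a,y)$ in increasing order. Fix $j$, an index $i\le B^\ell$, the constraint $a$, and the centers and samples of all other depths. The $i$th element $h$ of the list, taken arbitrarily if the list is shorter, is then a function of the depth $j$ samples. If $h\in V_j$, then $|\pi_j(h)-\mu_j|\le B^{\ell-j+1}r$. By Lemma 4.3(b), this element violates the second condition at depth $j$ with probability at most $1/K$. Since $\ell B^\ell/K=o(1)$, Claim 1 follows.

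We next generate many views that partly agree with a random seed $\omega$. The *candidates of depth 0* are the views of $\omega$, one for each constraint. Put $P_j=2^{b^2B^j}$. A candidate of depth $j-1$ with constraint $a$ has, for every nonempty $X\subseteq\Gamma_j(a)$, exactly $P_j$ *children with pattern $X$*. Each child is obtained by replacing the samples in $\Gamma_j(a)\setminus X$ by fresh independent uniform entries of $Y^j_{\mu_j}$. The children are the candidates of depth $j$.

Candidates are distinguished by their places in this construction, even if their samples coincide. All of them are compatible with $\mu$. The number of candidates of depth $j$ is at most

$$|A|\prod_{i\le j}2^{f_i}P_i\le2^{2b^2B^j}.\tag{9}$$

Claims 2 and 3 below hold for each fixed center $\mu$. The probability is over the polynomials of the seed and the fresh samples.

For $j\in[\ell]$ and a prime $p\le2^b$, define the *$(j,p)$-signature* of a view as follows. It is the word "bad" if the view is not good. Otherwise it is the set of residues modulo $p$ of the nodes in $L(a,y)\cap(V_1\cup\dots\cup V_{j-1})$. A good view has fewer than $B^{j-1}$ such nodes, so there are at most $2^{2bB^{j-1}}$ signatures.

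*Claim 2: With probability $1-o(1)$, for all $j$ and $p$, every candidate of depth $j-1$ has, for every pattern, a child with the same $(j,p)$-signature.*

Fix the parent, the pattern $X$ and the prime. Condition on the parent's samples outside $\Gamma_j(a)\setminus X$. The parent and its $P_j$ children with pattern $X$ are then independent and identically distributed. At most $2^{2bB^{j-1}}$ of them have a signature shared with no other. By symmetry, the parent is one of these with probability at most $2^{2bB^{j-1}}/P_j$. By (9), there are $2^{O(bB^j)}$ choices of parent, pattern and prime. As $P_j=2^{b^2B^j}$, Claim 2 follows.

For $h\in V_j$ let $\mathcal F_h$ be the family of patterns of the good candidates of depth $j$, over all constraints, whose sets $L(a,y)$ contain $h$.

*Claim 3: With probability $1-o(1)$, for all $j$ and all $h\in V_j$, any at most $b$ members of $\mathcal F_h$ have a common slot.*

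We use the following case of the inequality of Finner (1992). Let $t\ge2$ events depend on independent random variables, each variable affecting at most $t-1$ of the events. Then the probability that all the events occur is at most the product of their probabilities, raised to the power $1/(t-1)$.

Patterns are nonempty. So it suffices to consider $t$ distinct candidates of depth $j$, with $2\le t\le b$, whose patterns have empty intersection. Condition on all randomness at the other depths. The candidates then depend on at most $bf_j$ samples of $\omega$ and on their own fresh samples. These variables are independent, and none of them is used by all $t$ candidates.

For $h\in V_j$ let $q_i(h)$ be the conditional probability that the $i$th candidate is good and its set contains $h$. Lemma 4.3(a) gives $q_i(h)\le\delta_j$. Moreover $\sum_hq_i(h)\le B^\ell$. The probability that all $t$ candidates are good and share a node of $V_j$ is therefore at most

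$$\sum_{h\in V_j}\prod_{i=1}^tq_i(h)^{1/(t-1)}\le\delta_j^{1/(t-1)}\sum_{h\in V_j}\max_iq_i(h)\le bB^\ell\exp(-b^5B^j).$$

By (9), there are at most $b\,2^{2b^3B^j}$ choices of the candidates. This proves Claim 3.

By these claims, (8) and Markov's inequality, we may now fix $\omega$ and the fresh samples so that:

- the conclusions of Claims 2 and 3 hold;
- at least half of the candidates of depth 0 are good;
- $\rho(L(\omega))=O(NbB^{\ell-1})$, and in particular $|L(\omega)|=2^{o(b)}$.

*Claim 4: If $\mathcal F_h\ne\emptyset$, there is a nonempty set $S_h$ of slots such that $|X\cap S_h|\ge|S_h|/2$ for all $X\in\mathcal F_h$.*

Let $h\in V_j$ and start with any $S\in\mathcal F_h$. As long as some $X\in\mathcal F_h$ has $|X\cap S|<|S|/2$, replace $S$ by $X\cap S$. There are at most $\log_2f_j+1<b$ replacements. By Claim 3, $S$ never becomes empty. This proves Claim 4. The slots of $S_h$ have depth $j$.

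*Claim 5: There are a constraint $a$, whose candidate of depth 0 is good, and a set $X$ that blocks $a$, such that $X_j:=X\cap\Gamma_j(a)$ is not in $\mathcal F_h$ for any $j$ and any $h\in L(\omega)\cap V_j$.*

For each $h\in L(\omega)$ for which $S_h$ is defined and $|S_h|\le b$, declare the slots of $S_h$ *forbidden*. A leaf is *lost* if its path contains a forbidden slot. A slot of depth $j$ lies on the paths of $B^{\ell-j}$ leaves, and $B^{\ell-j}\le\rho(h)$ for $h\in V_j$. So the number of lost leaves is at most

$$b\,\rho(L(\omega))=O(Nb^2B^{\ell-1})=o(NbB^\ell).$$

Hence all but $o(N)$ variables have at most $bB^\ell/16$ lost leaves. Call these variables *ordinary*. Call a label of an ordinary variable *suspect* if at least $b/2$ of its leaves are lost. By Lemma 4.2, an ordinary variable has fewer than $bB^\ell$ suspect labels.

Give each variable a random suspect label if it has one, and any label otherwise. Theorem 4.1(ii) then shows that the fraction of constraints with a satisfying pair of two suspect labels is at most $(bB^\ell)^2B^{-3\ell}=o(1)$. Since the label cover graph is regular, only a fraction $o(1)$ of the constraints contain a variable that is not ordinary. So there is a constraint $a$ whose candidate of depth 0 is good, and for which every satisfying pair contains a label with at least $b/2$ leaves that are not lost.

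Form $X$ by including each slot of $\Gamma(a)$ that is not forbidden, independently with probability $1/16$. The leaves of one label have disjoint paths. So $X$ fails to block $a$ with probability at most $|R_a|\exp(-16^{-\ell}b/2)=o(1)$.

Now let $h\in L(\omega)\cap V_j$ with $\mathcal F_h\ne\emptyset$. If $|S_h|\le b$, then $X$ misses $S_h$. Otherwise

$$\Pr\big[\,|X\cap S_h|\ge|S_h|/2\,\big]\le2^{|S_h|}16^{-|S_h|/2}\le2^{-b}.$$

There are $2^{o(b)}$ such nodes $h$. So some choice of $X$ blocks $a$ and has $|X\cap S_h|<|S_h|/2$ for all of them. By Claim 4 this proves Claim 5.

Fix $a$ and $X$ as in Claim 5. Each $X_j$ is nonempty, because $X$ blocks $a$ and $R_a\ne\emptyset$. We construct good candidates $y^0,\dots,y^\ell$ for $a$, where $y^0$ has depth 0 and $y^j$ is a child of $y^{j-1}$ with pattern $X_j$, such that

$$L(a,y^j)\cap L(\omega)\cap(V_1\cup\dots\cup V_j)=\emptyset.\tag{10}$$

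For $j=0$ there is nothing to prove. Suppose that $y^{j-1}$ is given. The set $L(\omega)\cup L(a,y^{j-1})$ has $2^{o(b)}$ elements, and $\log_2n=2^{o(b)}$. So the product of the differences of its elements has $2^{o(b)}$ prime factors. Hence there is a prime $p\le2^b$ modulo which these elements are distinct.

By Claim 2, $y^{j-1}$ has a child $y^j$ with pattern $X_j$ and the same $(j,p)$-signature. This child is good. The nodes of $L(a,y^j)$ in $V_1\cup\dots\cup V_{j-1}$ have the same residues as those of $L(a,y^{j-1})$. By (10) for $j-1$ and the choice of $p$, none of these is the residue of a node in $L(\omega)$. Moreover, no $h\in L(\omega)\cap V_j$ lies in $L(a,y^j)$, since that would give $X_j\in\mathcal F_h$. This proves (10).

The view $y^\ell$ agrees with $\omega$ on $X$, so its chosen client and the chosen server form a demand. The view is good, so $L(a,y^\ell)\subseteq V_1\cup\dots\cup V_\ell$. By (10), $L(a,y^\ell)$ and $L(\omega)$ are disjoint. This contradicts the feasibility of $F$. $\square$

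### 4.5 Proofs of Theorems 1.3 and 1.4

Choose $\ell$ with $(\ell-1)/(2\ell+4)>1/2-\epsilon$. By (6), $\log n\le B^{2\ell+4}$ for large $\nu$. Hence $(\log n)^{1/2-\epsilon}=o(B^{\ell-1})$.

The reduction takes time $2^{\mathrm{polylog}\,\nu}$. A satisfiable formula gives $\mathrm{OPT}=O(brn_c)$ by Lemma 4.4. An unsatisfiable formula gives $\mathrm{OPT}>B^{\ell-1}brn_c$ with probability $1-o(1)$ by Proposition 4.5. An algorithm with ratio $(\log n)^{1/2-\epsilon}$ would distinguish the two cases with bounded error. This proves Theorem 1.3.

For Theorem 1.4, take any large unsatisfiable formula and a successful outcome of the random choices. Lemma 4.4 and Proposition 4.5 give $\mathrm{OPT}/\mathrm{LP}=\Omega(B^{\ell-1})$. $\square$

## 5 Final remarks

Under the assumption of Theorem 1.3, the approximability of Euclidean (2ND) has exponent $1/2$ in $\log n$, and the path model attains this exponent. The reduction shows that it is hard even to estimate OPT. So, under the same assumption, no relaxation solvable in polynomial time has a smaller exponent. This applies, for instance, to the relaxation with the demand-pair inequalities of Dahl & Johannessen (2000).

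Three questions are not settled here. For general metrics our lower bound leaves a gap to the ratio $O(\log n)$. In the plane we do not know whether a constant ratio is possible. Finally, it would be of interest to prove Theorem 1.3 assuming only $\mathrm P\ne\mathrm{NP}$.

## APPENDIX

**Proof of Lemma 4.3.** Put $W=B^{\ell+2}$. We shall use

$$W^2=KB,\qquad \frac{K}{fs}\le W,\qquad \frac K{fs^2}=\frac{b^7B^j}2.\tag{11}$$

*Discrete Gaussians.* The discrete Gaussian with center $\bar y\in\mathbb R^K$ and parameter $\theta$ gives $\xi\in\mathbb Z^K$ a probability proportional to $\exp(-|\xi-\bar y|^2/2\theta^2)$. We only use $\theta^2\ge K$. By Poisson summation,

$$\sum_{x\in\mathbb Z}e^{-(x-t)^2/2\theta^2}=\theta\sqrt{2\pi}\,\big(1+O(e^{-\theta^2})\big)$$

uniformly in $t$. Consider the expectations of $\exp\langle\xi-\bar y,\zeta\rangle$, for $\zeta\in\mathbb R^K$, and of $\exp(t|\xi-\bar y|^2/2\theta^2)$, for $|t|\le1/2$. Completing squares shows that they equal their values for the continuous Gaussian up to a factor $1+O(Ke^{-K/2})$. This factor is at most $1+1/f$. So the usual Chernoff bounds for linear forms and for the squared norm hold up to a factor 2.

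Let $\kappa$ be the discrete Gaussian with center 0 and parameter $K$, and let

$$S=\{\xi\in\mathbb Z^K:K-W\le|\xi|^2/K^2\le K+W\}.$$

Then $\kappa(S)\ge1-4e^{-W^2/8K}=1-4e^{-B/8}$, and $|\xi|\le r$ on $S$. Put $\kappa_0=\kappa(0)e^{-K/2}$. On $S$ the values of $\kappa$ lie within a factor $e^{W/2}$ of $\kappa_0$.

*Construction.* Let $p_0$ be a power of $1/2$ within a factor 4 of $\kappa_0e^{3W}$, which is far below 1. Put $\psi=\kappa/p_0$. Then $e^{-4W}\le\psi\le e^{-2W}$ on $S$. Choose $Y\subseteq C^+$ by including each point independently with probability $p_0$. The same set $Y$ is used for all centers.

Put $t=1/(16fs^2K^2)$ and $g=\exp(K/(128f^2s^2))$. For $\xi\in S$ and $|\zeta|\le sr$ we have

$$t|\langle\xi,\zeta\rangle|\le\frac K{4fs}\le W,\qquad\exp(t^2K^2|\zeta|^2/2)\le g.$$

We claim that, with probability $1-o(1)$, all $\mu\in C$ and all $\zeta\in\mathbb Z^K$ with $|\zeta|\le sr$ satisfy

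$$\sum_{y\in Y\cap(\mu+S)}\psi(y-\mu)\ge1-\frac1{4f},\qquad\sum_{y\in Y\cap(\mu+S)}\psi(y-\mu)e^{t\langle y-\mu,\zeta\rangle}\le\Big(1+\frac1f\Big)^2g.\tag{12}$$

Both sums consist of independent terms in $[0,e^{-W}]$. The first has mean $\kappa(S)$, and the second has mean at most $(1+1/f)g$. So each inequality fails with probability $\exp(-\Omega(e^W/f^2))$. There are only $2^{O(K\log K)}$ inequalities, and the claim follows.

For a tuple $y=(y_1,\dots,y_f)$ put

$$\Psi(y)=\sum_{\mu\in\mathbb Z^K}\prod_i\psi(y_i-\mu).$$

Let $Y^{(f)}$ be the set of tuples of $f$ distinct points of $Y$. A given tuple of distinct points of $C^+$ belongs to $Y^{(f)}$ with probability $p_0^f$. Hence the sum of $\Psi$ over $Y^{(f)}$ has expectation at most

$$\sum_{y_1\in C^+}\ \sum_{\mu,y_2,\dots,y_f\in\mathbb Z^K}\ \prod_i\kappa(y_i-\mu)=|C^+|\le2|C|.$$

So, with probability $1-o(1)$,

$$\sum_{y\in Y^{(f)}}\Psi(y)\le K|C|.\tag{13}$$

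Let $Q$ be a power of two between $e^{5W}$ and $4e^{5W}$. For each $\mu\in C$, give every $y\in Y\cap(\mu+S)$ an integer multiplicity between $(1+\frac1{2f})Q\psi(y-\mu)$ and $(1+\frac1f)Q\psi(y-\mu)$. This interval has length at least $e^W/2f$, so approximate arithmetic suffices. By (12) the multiplicities add up to at least $Q$. Keep $Q$ of the entries as the list $Y^j_\mu$. If there are too few entries, use $Q$ copies of $\mu$ instead.

Assume from now on that (12) and (13) hold. A uniform entry of $Y^j_\mu$ equals $y$ with probability at most $(1+1/f)\psi(y-\mu)$.

*Proof of (a).* Put $\zeta=h-\mu$. By (12), one uniform entry $y_i$ satisfies $\mathbb E\,e^{t\langle y_i-\mu,\zeta\rangle}\le(1+1/f)^3g$. By Markov's inequality and (11), the probability of correlation is at most

$$e^3g^fe^{-tK^3/4}=e^3\exp\Big(-\frac K{128fs^2}\Big)\le\delta_j.$$

*Proof of (b).* Two of the $f$ samples coincide with probability at most $2f^2e^{-2W}$. It remains to treat $y\in Y^{(f)}$.

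Let $\bar y$ be the mean of the tuple. The samples lie within distance $r$ of $\mu$. So the event in (b) can occur only if $|h(y)-\bar y|\le2sr$. Fix such a tuple and write $h=h(y)$. The probability of the pair $(\mu,y)$ is at most $(e/|C|)\prod_i\psi(y_i-\mu)$. As a function of $\mu\in\mathbb Z^K$, this product equals $\Psi(y)$ times the discrete Gaussian with center $\bar y$ and parameter $K/\sqrt f$. Now

$$\sum_i\langle y_i-\mu,h-\mu\rangle=f|\bar y-\mu|^2+f\langle\bar y-\mu,h-\bar y\rangle.$$

Under this Gaussian, the first term is below $K^3/2$ with probability at most $2e^{-K/16}$. The second term is a linear form with variance parameter at most $fK^2(2sr)^2=16fs^2K^5$. It is below $-K^3/4$ with probability at most $2\exp(-K/(512fs^2))$. By (11), the centers at which $y$ does not correlate with $h$ thus have Gaussian measure at most $e^{-B}$.

Summing over $y$ and using (13), the probability in (b) is at most

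$$2f^2e^{-2W}+eKe^{-B}\le1/K.\qquad\square$$
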